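\documentclass{ifacconf}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{natbib}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{A short proof of equilibrium existence for the K-Lipschitz
pay-as-bid auction with affine demand and quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ firms with quadratic costs that serve an affine demand by
bidding $K$-Lipschitz supply functions in a pay-as-bid auction. Vanelli, Como
and Fagnani showed that this game has a pure strategy Nash equilibrium in which
each bid is zero up to some price and then rises with slope $K$. Their argument
passes through an auxiliary game, the quasi-concavity of its utilities, and a
fixed-point theorem. We give a direct proof that needs none of these. Two
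elementary inequalities bound the utility of any deviation from an explicit
configuration by a concave parabola, whose maximum is the utility the firm
already has. Together with the intermediate value theorem, the same inequalities
give existence for strictly decreasing concave demand and non-decreasing convex
costs, all continuously differentiable.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Wholesale electricity auctions usually follow one of two payment rules. Either
all accepted units earn the clearing price, or each earns the price at which it
was offered (\cite{fabra}). Under the second rule, known as pay-as-bid, the
revenue of a producer depends on its entire offer curve below the clearing price.

Games in which firms choose such curves go back to \cite{sfe} and, for
electricity, to \cite{green}. Pay-as-bid versions with inelastic demand were
analyzed by \cite{sfe_pab} and \cite{genc}. \cite{vcf23} introduced a
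deterministic model with affine demand, asymmetric quadratic costs and
$K$-Lipschitz bids. Their main result (Theorem~2 there) is the existence of a
Nash equilibrium with bids of the form $K[p-p_i]_+$, which we call
\textit{ramps}. The proof they outline reduces the auction to a
finite-dimensional game in the prices $p_i$, shows that the utilities of that
game are continuous and quasi-concave, and applies the theorem of \cite{debreu},
\cite{fan} and \cite{glicksberg}. These utilities involve an implicitly defined
clearing price, whose expression changes whenever a firm starts or stops selling.

Our aim is a simpler proof of the same theorem. The closest work is
\cite{vcf25}, where the route through the finite-dimensional game is developed
in full, for twice continuously differentiable concave demand and convex costs.
For affine demand and quadratic costs, that paper also shows that the
equilibrium bids are unique up to the clearing price and computes them in closed
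form. We therefore claim no novelty for the equilibrium itself. Our contribution
is to observe that it can be checked in a few lines against all $K$-Lipschitz
deviations at once. The key step is to replace each rival's bid $K[p-p_j]_+$ by
the line $K(p-p_j)$. This can only favor the deviating firm, and it changes
nothing at the equilibrium price. What remains is to maximize a quadratic in one
variable, with no need to know which rivals are selling.

Section~\ref{sec:model} recalls the game. Section~\ref{sec:main} contains the
theorem and its complete proof, followed by a numerical example in
Section~\ref{ss:ex} and by the extension to concave demand and convex costs in
Section~\ref{ss:gen}. Section~\ref{sec:concl} gives closing comments.

\section{Model}\label{sec:model}

We write $\R_+=[0,\infty)$ and $[x]_+=\max\{x,0\}$. The model is that of
\cite{vcf23}.

\subsection{Problem setting}

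The market consists of:
\begin{itemize}
\item[-] a set $\N=\{1,\dots,n\}$ of firms, where firm $i$ has \textit{cost
function} $C_i(q)=c_iq^2$ with $c_i\geq0$;
\item[-] a \textit{demand function} $D(p)=N-\gamma p$ with $N\geq0$ and
$\gamma>0$, which vanishes at $\hat p=N/\gamma$.
\end{itemize}
Fix $K>0$. The \textit{strategy space} $\A_K$ consists of the non-decreasing
functions $S:[0,\hat p]\to\R_+$ with $S(0)=0$ and
$$
|S(x)-S(y)|\leq K|x-y|\,,\qquad x,y\in[0,\hat p]\,.
$$
A \textit{configuration} $\mathbf S=(S_1,\dots,S_n)$ assigns one such supply
function to each firm, and $S_{-i}$ lists those of the rivals of $i$. The
\textit{clearing price} of $\mathbf S$ is the solution $p^*$ in $[0,\hat p]$ of
\begin{equation}\label{eq:clear}
D(p^*)=\sum_{i=1}^n S_i(p^*)\,.
\end{equation}
There is exactly one solution, because $D-\sum_iS_i$ is continuous, strictly
decreasing, nonnegative at $0$ and nonpositive at $\hat p$.

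\subsection{Pay-as-bid auction game}

In the \textit{pay-as-bid} (PAB) \textit{auction game}, firm $i$ sells
$S_i(p^*)$ and obtains the utility
\begin{equation}\label{eq:utility}
u_i(\mathbf S)=p^*S_i(p^*)-\int_0^{p^*}S_i(t)\dd t-C_i(S_i(p^*))\,.
\end{equation}
We call $\mathbf S^*$ a (pure strategy) \textit{Nash equilibrium} when
$u_i(S,S^*_{-i})\leq u_i(\mathbf S^*)$ for all $i$ in $\N$ and all $S$ in $\A_K$.

\section{Main result}\label{sec:main}

We now prove the theorem of \cite{vcf23}, for all values of the parameters
allowed in Section~\ref{sec:model}.

\begin{thm}\label{th:main}
With affine demand and quadratic costs as above, the PAB auction game with
strategy space $\A_K$ has a Nash equilibrium $\mathbf S^*$ of the form
\begin{equation}\label{eq:ramp}
S_i^*(p)=K[p-p_i]_+\,,\qquad i\in\N\,,
\end{equation}
where $p_1,\dots,p_n$ belong to $[0,\hat p]$.
\end{thm}

\begin{pf}
Let
$$
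b=\gamma+(n-1)K\,,\qquad a_i=\Big(2c_i+\frac1K+\frac1b\Big)^{-1},
$$
and define $\mathbf S^*$ by \eqref{eq:ramp} with
\begin{equation}\label{eq:candidate}
\bar p=\frac{N}{\gamma+\sum_ja_j}\,,\quad q_i=a_i\bar p\,,\quad
p_i=\bar p-\frac{q_i}{K}\,.
\end{equation}
Since $0<a_i<K$, we have $0\leq p_i\leq\bar p\leq\hat p$. Hence $S_i^*$ is in
$\A_K$ and $S_i^*(\bar p)=q_i$. As $\sum_iq_i=N-\gamma\bar p$, the clearing
price of $\mathbf S^*$ is $\bar p$, and
\begin{equation}\label{eq:value}
u_i(\mathbf S^*)=\bar p\,q_i-\frac{q_i^2}{2K}-C_i(q_i)\,.
\end{equation}

Suppose that firm $i$ deviates to any $S$ in $\A_K$. Let $p$ be the new clearing
price and let $q=S(p)\geq0$. The Lipschitz condition gives $q\leq Kp$ and
$S(t)\geq q-K(p-t)$ for $t\leq p$. Since $S\geq0$,
\begin{equation}\label{eq:area}
\int_0^pS(t)\dd t\geq\int_{p-q/K}^{p}\big(q-K(p-t)\big)\dd t=\frac{q^2}{2K}\,.
\end{equation}
Each rival supplies $S_j^*(p)\geq K(p-p_j)=q_j+K(p-\bar p)$, so
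\begin{equation}\label{eq:price}
q=D(p)-\sum_{j\neq i}S_j^*(p)\leq q_i-b\,(p-\bar p)\,,
\end{equation}
that is, $p\leq\bar p+(q_i-q)/b$. Inserting these two bounds in
\eqref{eq:utility} gives $u_i(S,S^*_{-i})\leq\varphi_i(q)$, where
\begin{equation}\label{eq:phi}
\varphi_i(q)=\Big(\bar p+\frac{q_i-q}{b}\Big)q-\frac{q^2}{2K}-C_i(q)\,.
\end{equation}
The function $\varphi_i$ is concave, and
\begin{equation}\label{eq:foc}
\varphi_i'(q_i)=\bar p-\frac{q_i}{b}-\frac{q_i}{K}-C_i'(q_i)
\end{equation}
equals $\bar p-q_i/a_i=0$. Therefore $\varphi_i(q)\leq\varphi_i(q_i)$, and
$\varphi_i(q_i)=u_i(\mathbf S^*)$ by \eqref{eq:value}. \qed
\end{pf}

\textit{Remark 1.}
The constants come from viewing each firm as a monopolist on its residual
demand, as in \cite{sfe}. While all its rivals are selling, the residual demand
of firm $i$ is a line of slope $-b$. The first-order condition along this line
is $q_i=a_i\bar p$, and market clearing then fixes $\bar p$. Inequality
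\eqref{eq:price} says that the residual demand never exceeds this line, even at
prices that push some rivals out of the market. This is why the first-order
condition is sufficient.

\textit{Remark 2.}
Inequality \eqref{eq:area} expresses the idea, due to \cite{vcf23} (see also
Lemma~1 of \cite{vcf25}), that a ramp is the best way to sell a given quantity
at a given clearing price. Their description of all equilibria follows from the
same comparison. Against arbitrary rival bids, let $S$ sell $q$ at the clearing
price $p$. The ramp $R(t)=[q-K(p-t)]_+$ is in $\A_K$, gives the same price and
quantity, and satisfies $R\leq S$ on $[0,p]$. By \eqref{eq:utility} and
continuity, $R$ is strictly better than $S$ unless the two agree on $[0,p]$.
Thus, in any Nash equilibrium, every bid is a ramp up to the clearing price.

\subsection{Example}\label{ss:ex}

Take the four firms considered in \cite{vcf23}, with
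$(c_1,c_2,c_3,c_4)=(\frac14,\frac12,1,2)$, $D(p)=100-10p$ and $K=5$. Then $b=25$
and the numbers $1/a_i$ are $0.74$, $1.24$, $2.24$ and $4.24$. Formula
\eqref{eq:candidate} gives $\bar p\approx7.79$ and
$$
(p_1,p_2,p_3,p_4)\approx(5.68,\ 6.53,\ 7.09,\ 7.42)\,.
$$
By \eqref{eq:value}, the utilities are approximately $43.20$, $25.25$, $13.78$
and $7.22$. All these values agree with those reported there.

\subsection{Discussion on concave demand and convex costs}\label{ss:gen}

The argument does not depend on having a closed form. For more general data, the
intermediate value theorem can take the place of \eqref{eq:candidate}.

\begin{prop}\label{pr:general}
Let $\hat p>0$ and let $D$ be continuously differentiable, strictly decreasing
and concave on $[0,\hat p]$, with $D(\hat p)=0$. Let each $C_i$ be continuously
differentiable, non-decreasing and convex on $\R_+$. Then the PAB auction game
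with strategy space $\A_K$ has a Nash equilibrium of the form \eqref{eq:ramp},
with $p_1,\dots,p_n$ in $[0,\hat p]$.
\end{prop}
\begin{pf} See Appendix~\ref{app:general}. \qed\end{pf}

Proposition~\ref{pr:general} covers the existence result of \cite{vcf25}. In
this setting some firms may sell nothing. The construction starts their ramps
exactly at the clearing price, so that \eqref{eq:price} holds with all $n-1$
rivals counted in $b$. Once again, there is no need to keep track of which
rivals are selling.

\section{Conclusion}\label{sec:concl}

For affine demand and quadratic costs, the existence of a ramp equilibrium in
the $K$-Lipschitz pay-as-bid auction follows from two linear lower bounds, one
on the deviating bid and one on the bids of the rivals. Under the concavity,
convexity and smoothness assumptions of Proposition~\ref{pr:general}, the only
further step is to locate the clearing price by a scalar equation. We have not
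addressed uniqueness or the limit of large $K$, for which we refer to
\cite{vcf25}.

\appendix
\section{Proof of Proposition~\ref{pr:general}}\label{app:general}

We solve the optimality condition of each firm as a function of one common
variable and then clear the market. This device is classical for Cournot games
(see \cite{sy}).

\begin{pf}
For $p$ in $(0,\hat p]$, let $\beta(p)=(n-1)K-D'(p)$. This function is
continuous, and it is positive because $D'(p)\leq(D(p)-D(0))/p<0$. Let $Q_i(p)$
be the solution $q\geq0$ of
\begin{equation}\label{eq:Q}
C_i'(q)+\frac qK+\frac{q}{\beta(p)}=\max\{p,C_i'(0)\}\,.
\end{equation}
It exists and is unique, since the left-hand side increases strictly and
continuously in $q$ from $C_i'(0)$ to $+\infty$. From
$C_i'(q)\geq C_i'(0)\geq0$ we obtain
\begin{equation}\label{eq:Qbound}
0\leq Q_i(p)\leq K[p-C_i'(0)]_+\leq Kp\,.
\end{equation}
If $x_k\to p$ in $(0,\hat p]$, the sequence $Q_i(x_k)$ is bounded and each of
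its limit points solves \eqref{eq:Q}, so it converges to $Q_i(p)$. By
\eqref{eq:Qbound}, setting $Q_i(0)=0$ makes $Q_i$ continuous on all of
$[0,\hat p]$.

The continuous function $D-\sum_iQ_i$ is positive at $0$ and nonpositive at
$\hat p$, so it vanishes at some $\bar p$ in $(0,\hat p]$. Put
$$
b=\beta(\bar p)\,,\qquad q_i=Q_i(\bar p)\,,\qquad p_i=\bar p-\frac{q_i}{K}\,,
$$
and define $\mathbf S^*$ by \eqref{eq:ramp}. By \eqref{eq:Qbound},
$0\leq p_i\leq\bar p$. Hence each $S_i^*$ is in $\A_K$, the clearing price of
$\mathbf S^*$ is $\bar p$, and \eqref{eq:value} holds.

Let firm $i$ deviate to $S$ in $\A_K$, with clearing price $p$ and $q=S(p)$.
Inequality \eqref{eq:area} is unchanged. Inequality \eqref{eq:price} also holds,
because we still have $S_j^*(p)\geq q_j+K(p-\bar p)$ for every $j$, and
concavity gives
$$
D(p)\leq D(\bar p)+D'(\bar p)(p-\bar p)\,.
$$
Thus $u_i(S,S^*_{-i})\leq\varphi_i(q)$, with $\varphi_i$ the concave function
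\eqref{eq:phi}. By \eqref{eq:foc} and \eqref{eq:Q},
$$
\varphi_i'(q_i)=\bar p-\max\{\bar p,C_i'(0)\}\,.
$$
This is zero if $\bar p\geq C_i'(0)$. Otherwise it is negative, and $q_i=0$ by
\eqref{eq:Qbound}. In both cases $q_i$ maximizes $\varphi_i$ on $\R_+$, so
$u_i(S,S^*_{-i})\leq\varphi_i(q_i)=u_i(\mathbf S^*)$. \qed
\end{pf}

\end{document}
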